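\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\EE}{\mathbb{E}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\itparagraph}[1]{\smallskip\noindent\textit{#1}\textemdash}
\newcommand{\bfparagraph}[1]{\smallskip\noindent\textbf{#1}\textemdash}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Information bottleneck theory of nonlinear regression and classification: posterior spectra, redundancy and generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fitted model overfits to the extent that it stores residual information, bits that describe its training set but not the process behind it. The least residual information that learning requires is known for linear regression with a Gaussian prior, where it is a function of the design spectrum. We show that a spectral law governs every fixed-design regression problem with Gaussian noise, whatever the model class, prior and dimension. The optimal information bottleneck cost is at least a log-determinant of the posterior covariance of the fitted values, and at most four times the same quantity at twice the noise variance. We prove corresponding bounds, with a logarithmic loss, for classification with bounded logits, and we extend the lower bound to density estimation. Finally we show that when residual and relevant bits are weighted equally, the optimal cost equals the sample size times the Bayes generalization error, up to constant factors. This ties overfitting to the redundancy of the data and identifies when more data reduce it.
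\end{abstract}

\section{Information bottleneck}

A fitted model carries two kinds of information. Part of it describes the process that generated the data, and the rest describes accidents of one training set. Ngampruetikorn and Schwab~\cite{ns} took the second part as a measure of overfitting and asked how small it can be made. If $W$ is the generative model, $S$ the training data and $T$ the output of a learning algorithm $Q_{T|S}$, their question is the information bottleneck (IB) problem~\cite{tishby}
\begin{equation}\label{eq:ib}
\min\nolimits_{Q_{T|S}}\ I(S;T\mid W)-(\gamma-1)\,I(T;W),
\end{equation}
which trades the \emph{residual information} $I(S;T\,|\,W)$ against the \emph{relevant information} $I(T;W)$. Residual information also bounds the generalization gap~\cite{russo,xu17} and is a standard measure of memorization~\cite{brown,feldman}.

Ref~\cite{ns} solves Eq~\eqref{eq:ib} for a linear map with a Gaussian prior, where the optimum is a sum over the eigenmodes of the design. It compares Gibbs posteriors with this optimum and finds that residual information can peak at intermediate sample sizes. It leaves three questions open. What happens in other learning problems, classification and density estimation in particular? How closely is residual information tied to generalization? And how does it depend on the redundancy of the data?

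The obstacle is that the solution needs $W$ and $S$ to be jointly Gaussian~\cite{chechik}. It survives coordinatewise changes of variables~\cite{rey}, and Gaussianizing the data gives one-sided bounds~\cite{painsky}. Lower bounds on residual information are known for particular distributions~\cite{brown,feldman}, and information measures bound the Bayes risk in some generality~\cite{haussler,xu22,hafez}. None of these results locates the IB frontier for a discrete prior with a general design, let alone for a neural network. We know of no earlier spectral bounds that are two-sided, hold for all priors and have constants independent of dimension.

Here we show that the spectral description is general once the design spectrum is replaced by the spectrum of the \emph{posterior covariance} $\Lambda$ of the fitted values. This matrix depends on the labels, so it reflects the features that a model has learned. For regression, Theorem~\ref{thm:reg} bounds the IB cost on both sides by $\EE\ln\det(I+(\gamma-1)\Lambda)$, assuming only a finite second moment. The main observation is that, however rugged the posterior is, the law of the \emph{data} given several posterior samples is strongly log-concave. For classification this convexity is missing, and Theorem~\ref{thm:cls} restores it with an auxiliary observation. Theorem~\ref{thm:red} addresses the questions about generalization and redundancy.

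These results give orders of magnitude and not exact frontiers. The upper and lower spectral bounds use posteriors with somewhat different amounts of data. For regression we show that some such shift is unavoidable, and that removing it costs only a logarithm at most noise levels.

\subsection{Generative model}

\bfparagraph{Arbitrary model class}%
The inputs $x_1,\dots,x_N$ are fixed, as in Ref~\cite{ns}. The parameter $W$ has an arbitrary prior and indexes an arbitrary family of real functions $f_W$. All spaces are standard Borel and all logarithms are natural.

\bfparagraph{Regression}%
The responses are $f_W(x_i)$ plus independent $N(0,\sigma^2)$ noise. Dividing by $\sigma$, we write the data as
\begin{equation}
Y=\Theta+Z,\qquad \Theta_i=f_W(x_i)/\sigma,\qquad Z\sim N(0,I_N),
\end{equation}
and assume $\EE\|\Theta\|^2<\infty$. A subscript $s>0$ refers to the same model with noise variance $\sigma^2/s$, that is, with $\sqrt s\,\Theta$ in place of $\Theta$.

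\bfparagraph{Classification}%
The labels $Y_i\in\{0,1\}$ are independent given $W$, with logits $\Theta_i=f_W(x_i)$,
\begin{equation}
\Pr(Y_i=1\mid W)=1/(1+e^{-\Theta_i}),\qquad |\Theta_i|\le B .
\end{equation}

\bfparagraph{General likelihoods}%
Some results apply to any data $S=(S_1,\dots,S_N)$ that are independent given $W$ and have densities satisfying
\begin{equation}\label{eq:lr}
p_i(z\mid w)\le L\,p_i(z\mid w')\qquad\text{for all } i,z,w,w'.
\end{equation}
This covers density estimation with densities bounded above and below, and noisy classification in which the inputs are random and count as data.

\subsection{Information cost}

We always have $I(S;W)<\infty$. We describe an algorithm by its residual information and by the relevant information it misses,
\begin{equation}
R(T)=I(S;T\mid W),\qquad \Delta(T)=I(S;W)-I(T;W)=I(W;S\mid T).
\end{equation}
The relevance level of Ref~\cite{ns} is $\mu=1-\Delta/I(S;W)$. With $k=\gamma-1$, Eq~\eqref{eq:ib} differs by the constant $kI(S;W)$ from the \emph{information cost}
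\begin{equation}
\Phi(k)=\inf\nolimits_{Q_{T|S}}\ \big[R(T)+k\,\Delta(T)\big].
\end{equation}
The infimum is over all algorithms. The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$. Its values at integers therefore determine it within a factor of two for $k\ge1$, and $k\Phi(1)\le\Phi(k)\le\Phi(1)$ for $k<1$. From now on $k$ is a positive integer.

\section{Posterior ensembles}

Let $T_k=(W_1,\dots,W_k)$ consist of $k$ independent samples, or replicas, from the posterior $P_{W|S}$. We denote the residual information of this algorithm by
\begin{equation}
J_k=I(T_k;S\mid W).
\end{equation}
In regression and classification the average of the $k$ vectors of fitted values is a sufficient statistic of $T_k$ for $S$. An algorithm that returns only this average thus has the same $R$ and $\Delta$.

\bfparagraph{Linear map}%
In Ref~\cite{ns}, $f_W(x)=W\cdot x$ and $W\sim N(0,\omega^2I_P/P)$. Let $X=(x_1,\dots,x_N)$, $\Psi=XX\tran/N$ and $\lambda^*=P\sigma^2/(N\omega^2)$. The average of $k$ replicas is then exactly the Gibbs posterior studied there, with ridge parameter $\lambda^*$ and inverse temperature $\beta=kN/(2\sigma^2)$. Ensembles are therefore the general form of optimally tuned Gibbs regression.

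\bfparagraph{Reduction to ensembles}%
For a random variable $G$, a superscript $G$ refers to the learning problem in which $(W,S)$ has its conditional law given $G$.

\begin{lemma}\label{lem:ens}
In every learning problem the following hold.
\begin{enumerate}
\item[(a)] Every algorithm has $R+k\Delta\ge J_k$, while $\Delta(T_k)\le J_k/k$. Hence $J_k\le\Phi(k)\le2J_k$. Also $J_1\le I(S;W)$.
\item[(b)] If $G$ is a function of $S$, or is independent of $S$ given $W$, then every algorithm has $R\ge\EE R^G$ and $\Delta\ge\EE\Delta^G$.
\item[(c)] If $S=(S_1,\dots,S_m)$ has parts that are independent given $W$, then $J_k\le\sum_j\EE J_k^{S_{-j}}$, where $S_{-j}$ omits the $j$th part.
\end{enumerate}
\end{lemma}

The proof (Appendix~\ref{app:ens}) uses two standard devices, conditionally independent copies~\cite{zhangyeung,makarychev} and Han's inequality~\cite{han}. Posterior replicas have recently been used for memory lower bounds~\cite{openai} and for suprema of random processes~\cite{liuzadik}. The lemma is only a reduction, since $J_k$ is still a high-dimensional mutual information. Our task is to evaluate it.

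\section{Information content of optimal algorithms}

\subsection{Regression}

Define the posterior covariance and its spectral cost,
\begin{equation}
\Lambda=\Cov(\Theta\mid Y),\qquad F(\kappa)=\tfrac12\EE\ln\det(I_N+\kappa\Lambda)\quad(\kappa>0).
\end{equation}
The matrix $\Lambda$ is also the Jacobian of the Bayes predictor $\EE[\Theta\,|\,Y]$ with respect to the responses. Evaluating $F$ involves no entropy estimation.

\begin{theorem}[Spectral law]\label{thm:reg}
For every model class, prior and design, and every $k\ge1$,
\begin{equation}\label{eq:main}
F(k)\ \le\ \Phi(k)\ \le\ 4\,F_{1/2}(k).
\end{equation}
More precisely, for every integer $m\ge2$,
\begin{align}
F(k)\le J_k&\le\tfrac12\EE\ln\det\big(I_N+k\EE[\Lambda\mid W]\big),\label{eq:jensen}\\
J_k&\le m\,F_{1-1/m}\big(k/(m-1)\big).\label{eq:split}
\end{align}
\end{theorem}

Appendix~\ref{app:reg} gives the proof. It rests on the fact that the negative log-density of $Y$, given the true model and $k$ replicas, has Hessian $I_N+k\Lambda$. The logarithmic Sobolev inequality and its reverse form~\cite{aksw} then bound the entropy of this law from both sides. The upper bound in Eq~\eqref{eq:jensen} is an instance of Efroimovich's inequality~\cite{efroimovich}. The lower bound is a nonasymptotic counterpart of the formula of Clarke and Barron~\cite{clarke}, with the training set in the role of the unknown parameter.

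\itparagraph{Spectral cutoff}%
For the linear map the nonzero eigenvalues of $\Lambda$ are $\psi/(\psi+\lambda^*)$, where $\psi$ runs over the nonzero eigenvalues of $\Psi$. Both inequalities in Eq~\eqref{eq:jensen} are then equalities, and we recover the residual information of Gibbs regression at $\lambda^*$~\cite{ns}. In general $\ln(1+k\lambda)$ is within a factor of two of $\max(0,\ln k\lambda)+\min(k\lambda,1)$. Modes above the cutoff $1/k$ thus cost a logarithm each, and modes below it cost in proportion to their variance, as in the Gaussian solution.

\itparagraph{Frontier}%
No algorithm has both $R<F(k)/2$ and $\Delta<F(k)/(2k)$. The ensemble has $R\le2F_{1/2}(k)$ and $\Delta\le2F_{1/2}(k)/k$. Whenever doubling the noise variance increases $F$ by a bounded factor, the frontier therefore passes within a constant factor of the point $(\Delta,R)=(F(k)/k,\,F(k))$. The following statements need no such hypothesis.

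\begin{corollary}\label{cor:most}
For every prior, the peak cost over noise levels satisfies
\[
\sup_{s\le1}F_s(k)\le\sup_{s\le1}\Phi_s(k)\le4\sup_{s\le1}F_s(k).
\]
Moreover, for every integer $m\ge2$,
\[
F_s(k)\le\Phi_s(k)\le11\,m\,\big(1+F_s(k)\big)
\]
for all $s\in[\frac12,1]$ outside a set of Lebesgue measure at most $\frac2m\ln(1+k\EE\|\Theta\|^2)$.
\end{corollary}

\itparagraph{Change of noise level}%
No bound of the form $\Phi\le CF$ holds for all priors. For $N=1$ and $\Theta=\pm a$ with equal probabilities, $\Phi(1)/F(1)\to\infty$ as $a\to\infty$ (Appendix~\ref{app:red}).

\subsection{Classification}

Storing all labels costs at most $N\ln2$, so a log-determinant cannot be a lower bound for large $k$. The number of modes above the cutoff takes its place.

Partition the inputs into any $m\ge1$ folds $A_1,\dots,A_m$. Let $V=\Theta+\xi$, with independent $\xi\sim N(0,I_N)$, be an auxiliary observation of the logits. The algorithm never sees $V$. Define the block diagonal matrices
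\begin{equation}
\Lambda^-=\bigoplus_{j=1}^m\Cov\big(\Theta_{A_j}\mid Y_{A_j^c}\big),\qquad
\Lambda^+=\bigoplus_{j=1}^m\Cov\big(\Theta_{A_j}\mid Y,V_{A_j}\big),
\end{equation}
with eigenvalues $\lambda_i^-$ and $\lambda_i^+$. In each block of $\Lambda^-$ one fold is held out, as in cross-validation. In each block of $\Lambda^+$ that fold receives one additional noisy observation.

\begin{theorem}[Spectral law for labels]\label{thm:cls}
There is a constant $c_B>0$, depending only on $B$, such that for every model class, prior, design and partition, and every $k\ge1$,
\begin{equation}\label{eq:cls}
\frac{c_B}{m}\EE\sum_{i=1}^N\min(k\lambda_i^+,1)\ \le\ \Phi(k)\ \le\ 8\EE\sum_{i=1}^N\min(k\lambda_i^-,1)\,\ln(e+k+\lambda_i^-).
\end{equation}
\end{theorem}

For a bounded number of folds, the two sides agree up to the logarithm unless the data in one fold change the mode count by more than a constant factor.

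The lower bound is the harder part (Appendix~\ref{app:cls}). The posterior depends on $(Y,V)$ only through $Y+V$, which is continuous and is log-concave given $W$. Smoothing spins with Gaussian noise is a familiar way to gain convexity~\cite{bb}. By itself it shows only that the replicas reveal something about $Y+V$, which might concern the noise alone. We exclude this by showing that, at each site, the likelihood of the replicas is log-concave with curvature bounded below by a leverage score of $k\Lambda^+$. Such a likelihood must distinguish the two values of the label.

\itparagraph{Density estimation}%
Any problem obeying Eq~\eqref{eq:lr} contains a classification problem, by the pairing used in noise-contrastive estimation~\cite{nce} and in Ref~\cite{steinke}. Fix a parameter $w_*$ and pair each $S_i$ with an independent decoy drawn from $p_i(\cdot\,|\,w_*)$. List each pair in random order as $(S_i^0,S_i^1)$, let $Y_i$ be the position of the real sample, and put
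\[
\Theta_i=\ln\frac{p_i(S_i^1\mid W)\,p_i(S_i^0\mid w_*)}{p_i(S_i^0\mid W)\,p_i(S_i^1\mid w_*)} .
\]

\begin{corollary}\label{cor:dens}
Under Eq~\eqref{eq:lr}, the cost $\Phi(k)$ of the original problem obeys the lower bound in Eq~\eqref{eq:cls}, with $B=2\ln L$ and with $\Lambda^+$ also conditioned on the pairs.
\end{corollary}

\section{Redundancy and generalization}

At $\gamma=2$ the spectrum enters only through its trace, and the bounds match without any change in the amount of data. For regression, let
\begin{equation}
\df=\EE\tr\Lambda=\EE\|\Theta-\EE[\Theta\mid Y]\|^2 .
\end{equation}
Then $\sigma^2\df/N$ is the Bayes excess risk on the design. It is also half the gap between the test and training errors of the Bayes predictor, by the covariance formula~\cite{efron}. For general likelihoods, define the nonredundant information
\begin{equation}
I_{\rm u}=\sum_{i=1}^NI(W;S_i\mid S_{-i})\ \le\ I(S;W).
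\end{equation}
It counts the relevant bits that each sample supplies and the others do not. For iid samples write $I_N=I(W;S_1,\dots,S_N)$. Then $I_{\rm u}=N(I_N-I_{N-1})$, which is $N$ times the Bayes excess log-loss after $N-1$ samples.

\begin{theorem}[Redundancy law]\label{thm:red}
For regression with any prior,
\[
\df/4\le J_1\le\df/2\qquad\text{and}\qquad\df/4\le\Phi(1)\le\df .
\]
For any problem obeying Eq~\eqref{eq:lr},
\[
I_{\rm u}/(8L^2)\le J_1\le I_{\rm u}\qquad\text{and}\qquad I_{\rm u}/(8L^2)\le\Phi(1)\le2I_{\rm u}.
\]
The last two upper bounds need only conditional independence of the samples.
\end{theorem}

The proof is in Appendix~\ref{app:red}; its lower bounds adapt a Hellinger argument from Bayesian risk theory~\cite{haussler,zhang}. Residual information was known to bound the generalization gap from above. For posterior sampling it is the sample size times the Bayes generalization error, up to constants, and no algorithm makes $R+\Delta$ smaller than this.

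\itparagraph{Extensivity}%
Ref~\cite{ns} suggests that learners use redundancy to store fewer residual bits. We can now say exactly when the residual bits can be made negligible.

\begin{corollary}\label{cor:slow}
Consider iid samples obeying Eq~\eqref{eq:lr}, with $I_1>0$. There are algorithms with $\mu\to1$ and $R/I_N\to0$ as $N\to\infty$ if and only if $I_{2N}/I_N\to1$. In that case posterior sampling is such an algorithm.
\end{corollary}

This criterion separates the two complexity classes of Bialek, Nemenman and Tishby~\cite{bnt}. If $I_N$ is asymptotic to a multiple of $\ln N$, nearly every stored bit can be relevant. If it is asymptotic to a power of $N$, a learner that keeps nearly all relevant bits must store at least a comparable number of residual bits.

\itparagraph{Information descent}%
By Theorem~\ref{thm:red}, and up to its constants, more data reduce $J_1$ and $\Phi(1)$ exactly when the Bayes error falls faster than $1/N$. No rise in test error is needed. For the Gaussian linear map, $\df$ never decreases when a sample is added, and neither does the optimal residual information at fixed $\gamma$. The peaks of Ref~\cite{ns} occur at fixed $\mu$, where $\gamma$ changes with $N$.

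Other priors descend even at fixed $\gamma$. Keep the linear map, but let $W$ be uniform on $\{\pm\omega/\sqrt P\}^P$, which has the same covariance as before. If the spectrum of $\Psi$ lies in $[\psi_-,\psi_+]$ with $\psi_->0$, then (Appendix~\ref{app:red})
\begin{equation}\label{eq:binary}
\frac{\psi_-}{\lambda^*}\,\mathrm{mmse}\Big(\frac{\psi_+}{\lambda^*}\Big)\ \le\ \frac{\df}{P}\ \le\ \frac{4\psi_+}{\lambda^*}\,e^{-\psi_-/(2\lambda^*)} .
\end{equation}
Here $\mathrm{mmse}(a)>0$ is the least mean squared error for a random sign in Gaussian noise at signal-to-noise ratio $a$. For isotropic Gaussian inputs with $N/P\to n>1$, the spectral edges converge to $(1\pm n^{-1/2})^2$. Also $\df\le N$ always. The cost per parameter is therefore small at small $n$, positive at each $n>1$, and exponentially small at large $n$. Under the Gaussian prior it stays of order one at large $n$.

\section{Conclusion \& Outlook}

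We have shown that the spectral picture of overfitting does not depend on linearity or on a Gaussian prior. In fixed-design regression and classification, the posterior covariance bounds the cost of the best algorithm from both sides, and averaging posterior samples comes within a factor of two of that cost. At $\gamma=2$ the cost is set by the Bayes generalization error, or equivalently, for bounded likelihood ratios, by the nonredundant information in the data.

Three gaps remain. Our constants deteriorate as $\gamma\to1$. For classification we do not know whether the auxiliary observation can be removed from the lower bound. For density estimation and random inputs we have a spectral lower bound at every $k$, but matching bounds only for bounded $k$. Since $\Lambda$ is the Jacobian of a predictor, it would also be worthwhile to measure $F$ in Bayesian neural networks and compare it with its value under the corresponding fixed kernel.

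\begin{thebibliography}{99}\small
\bibitem{ns} V.~Ngampruetikorn and D.~J.~Schwab. Information bottleneck theory of high-dimensional regression: relevancy, efficiency and optimality. NeurIPS, 2022. arXiv:2208.03848.
\bibitem{tishby} N.~Tishby, F.~C.~Pereira and W.~Bialek. The information bottleneck method. Allerton Conference, 1999.
\bibitem{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{xu17} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
\bibitem{brown} G.~Brown, M.~Bun, V.~Feldman, A.~Smith and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
\bibitem{feldman} V.~Feldman, G.~Kornowski and X.~Lyu. Trade-offs in data memorization via strong data processing inequalities. COLT, 2025.
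\bibitem{chechik} G.~Chechik, A.~Globerson, N.~Tishby and Y.~Weiss. Information bottleneck for Gaussian variables. J.~Mach.\ Learn.\ Res.\ 6, 2005.
\bibitem{rey} M.~Rey and V.~Roth. Meta-Gaussian information bottleneck. NeurIPS, 2012.
\bibitem{painsky} A.~Painsky and N.~Tishby. Gaussian lower bound for the information bottleneck limit. J.~Mach.\ Learn.\ Res.\ 18, 2018.
\bibitem{haussler} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. Ann.\ Statist.\ 25, 1997.
\bibitem{xu22} A.~Xu and M.~Raginsky. Minimum excess risk in Bayesian learning. IEEE Trans.\ Inf.\ Theory 68, 2022.
\bibitem{hafez} H.~Hafez-Kolahi, B.~Moniri, S.~Kasaei and M.~Soleymani Baghshah. Rate-distortion analysis of minimum excess risk in Bayesian learning. ICML, 2021.
\bibitem{zhangyeung} Z.~Zhang and R.~W.~Yeung. On characterization of entropy function via information inequalities. IEEE Trans.\ Inf.\ Theory 44, 1998.
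\bibitem{makarychev} K.~Makarychev and Y.~Makarychev. Conditionally independent random variables. arXiv:cs/0510029.
\bibitem{han} T.~S.~Han. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control 36, 1978.
\bibitem{openai} OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, 2026. github.com/openai/math.
\bibitem{liuzadik} J.~Liu and I.~Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.
\bibitem{aksw} S.~Artstein-Avidan, B.~Klartag, C.~Sch\"utt and E.~Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. J.~Funct.\ Anal.\ 262, 2012. arXiv:1110.5551.
\bibitem{efroimovich} S.~Yu.~Efroimovich. Information contained in a sequence of observations. Probl.\ Inf.\ Transm.\ 15, 1979.
\bibitem{clarke} B.~S.~Clarke and A.~R.~Barron. Information-theoretic asymptotics of Bayes methods. IEEE Trans.\ Inf.\ Theory 36, 1990.
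\bibitem{bb} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. J.~Funct.\ Anal.\ 276, 2019.
\bibitem{nce} M.~Gutmann and A.~Hyv\"arinen. Noise-contrastive estimation: a new estimation principle for unnormalized statistical models. AISTATS, 2010.
\bibitem{steinke} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
\bibitem{efron} B.~Efron. The estimation of prediction error: covariance penalties and cross-validation. J.~Amer.\ Statist.\ Assoc.\ 99, 2004.
\bibitem{zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann.\ Statist.\ 34, 2006.
\bibitem{bnt} W.~Bialek, I.~Nemenman and N.~Tishby. Predictability, complexity, and learning. Neural Comput.\ 13, 2001.
\bibitem{stam} A.~J.~Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control 2, 1959.
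\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J.~Funct.\ Anal.\ 22, 1976.
\end{thebibliography}

\appendix

\section{Information content of posterior ensembles}\label{app:ens}

We prove Lemma~\ref{lem:ens}. Write $W_0=W$, so that $W_0,W_1,\dots$ are iid given $S$. An algorithm's output $T$ is independent of all other variables given $S$.

\itparagraph{Part (a)}%
If $C$ is independent of $W_r$ given $S$, then
\begin{equation}\label{eq:copy}
I(W_r;S\mid C)=I(W;S)-I(W_r;C).
\end{equation}
Enlarging $C$ within this class can only reduce the left side. By the chain rule,
\[
J_k\le I(T,T_k;S\mid W_0)=R(T)+\sum_{r=1}^kI(W_r;S\mid T,W_0,\dots,W_{r-1})\le R(T)+k\Delta(T).
\]
Put $\delta_r=I(W_r;S\,|\,W_0,\dots,W_{r-1})$, so that $\delta_0=I(W;S)$ and $J_k=\delta_1+\dots+\delta_k$. Eq~\eqref{eq:copy} and exchangeability show that $\delta_r$ is nonincreasing and that $\Delta(T_k)=\delta_k$. Thus $\Delta(T_k)\le J_k/k$ and $J_1\le I(W;S)$.

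\itparagraph{Part (b)}%
We have $R=I(T;S,G\,|\,W)\ge I(T;S\,|\,W,G)$. If $G$ is a function of $S$, then $\Delta=I(W;S,G\,|\,T)$. If $G$ is independent of $S$ given $W$, then $\Delta=I(W,G;S\,|\,T)$. Both expressions are at least $I(W;S\,|\,T,G)$.

\itparagraph{Part (c)}%
By the chain rule and conditional independence,
\[
J_k=\sum_jI(T_k;S_j\mid W,S_{<j})\le\sum_jI(T_k,S_{>j};S_j\mid W,S_{<j})=\sum_jI(T_k;S_j\mid W,S_{-j}).
\]
Conditioning on $S_{-j}$ does not change the posterior given $S$, so the $j$th term is $\EE J_k^{S_{-j}}$. \qed

\medskip
In regression and classification the data depend on $W$ only through $\Theta$. Replacing $W$ by $\Theta$ changes none of $R$, $\Delta$ and $J_k$. In the next two appendices we do so, write $\pi$ for the law of $\Theta$, and denote the replicas by $\Theta^1,\dots,\Theta^k$, with $\Theta^0=\Theta$.

\section{Information content of regression}\label{app:reg}

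We use the following known inequalities. Let $\nu=e^{-\mathcal V}$ be a probability density on $\mathbb R^N$, with $\mathcal V$ smooth, $\nabla^2\mathcal V\succeq I_N$ and $\EE_\nu\tr\nabla^2\mathcal V<\infty$. Its differential entropy $h(\nu)$ satisfies
\begin{equation}\label{eq:lsi}
\EE_\nu\ln\det\nabla^2\mathcal V\ \le\ N\ln(2\pi e)-2h(\nu)\ \le\ \ln\det\EE_\nu\nabla^2\mathcal V .
\end{equation}
The left side is the inverse logarithmic Sobolev inequality~\cite[Corollary~2]{aksw}. The right side is Stam's inequality~\cite{stam} in the form \cite[Eq~(6)]{aksw}, applied after the linear change of variables that makes $\EE_\nu\nabla^2\mathcal V$ the identity.

\itparagraph{Proof of Eq~\eqref{eq:jensen}}%
Let
\[
M(y)=\ln\int e^{y\cdot\theta-\|\theta\|^2/2}\,\pi(d\theta).
\]
This function is finite and smooth on $\mathbb R^N$. The posterior given $Y=y$ is $e^{y\cdot\theta-\|\theta\|^2/2-M(y)}\pi(d\theta)$, so $\nabla^2M(y)=\Lambda(y)$. By Bayes' rule, the density of $Y$ given $\Theta^0,\dots,\Theta^k$ is $e^{-\mathcal V}$ with
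\[
\mathcal V(y)=\tfrac12\|y\|^2+kM(y)-y\cdot\sum_{r=0}^k\Theta^r+\text{const},\qquad\nabla^2\mathcal V=I_N+k\Lambda .
\]
Since $\EE\tr\Lambda\le\EE\|\Theta\|^2<\infty$, Eq~\eqref{eq:lsi} applies for almost all replicas. Also
\[
J_k=h(Y\mid\Theta^0)-h(Y\mid\Theta^0,\dots,\Theta^k)=\tfrac N2\ln(2\pi e)-\EE h(e^{-\mathcal V}).
\]
Averaging Eq~\eqref{eq:lsi} over the replicas gives
\[
F(k)\le J_k\le\tfrac12\EE\ln\det\big(I_N+k\EE[\Lambda\mid\Theta^0,\dots,\Theta^k]\big).
\]
Concavity of $\ln\det$ yields Eq~\eqref{eq:jensen}. Using concavity once more, together with $\EE\Lambda\preceq\Cov(\Theta)$, we obtain
\begin{equation}\label{eq:prior}
J_k\le\tfrac12\ln\det\big(I_N+k\Cov(\Theta)\big).
\end{equation}

\itparagraph{Proof of Eqs~\eqref{eq:split} and \eqref{eq:main}}%
Let $S_j=\Theta/\sqrt m+Z_j$ for $j=1,\dots,m$, with independent standard Gaussian vectors $Z_j$. The statistic $\sum_jS_j/\sqrt m$ is sufficient and has the same joint law with $\Theta$ as $Y$. The data $(S_1,\dots,S_m)$ therefore have the same $J_k$ as $Y$.

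Given $S_{-j}$, the observation $S_j$ is a regression problem with signal $\Theta/\sqrt m$. A sufficient statistic for $S_{-j}$ is $\sqrt s\,\Theta$ plus standard Gaussian noise, with $s=1-1/m$. Hence the conditional covariance of that signal is
\[
\tfrac1m\Cov(\Theta\mid S_{-j})=\Lambda_s/(m-1).
\]
Applying Eq~\eqref{eq:prior} to each term of Lemma~\ref{lem:ens}(c) proves Eq~\eqref{eq:split}. Taking $m=2$ and using $J_k\le\Phi(k)\le2J_k$ proves Eq~\eqref{eq:main}. \qed

\itparagraph{Proof of Corollary~\ref{cor:most}}%
Theorem~\ref{thm:reg} gives $F_s\le\Phi_s\le4F_{s/2}$, which proves the first claim. For the second, put $g(s)=F_s(k/s)$. This is $\frac12\EE\ln\det(I_N+kC_s)$, where $C_s=\Cov(\Theta\,|\,\sqrt s\,\Theta+Z)$. An observation at smaller $s$ is a noisy version of one at larger $s$. The law of total variance and concavity of $\ln\det$ therefore make $g$ nonincreasing.

Thus $\Gamma(t)=\ln(1+g(e^t))$ is nonincreasing, with values in $[0,\Gamma_*]$, where $\Gamma_*=\ln(1+k\EE\|\Theta\|^2)$. With $\tau=-\ln(1-1/m)\le2/m$,
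\[
\int_{-\ln2}^0\big[\Gamma(t-\tau)-\Gamma(t)\big]\,dt\le\tau\,\Gamma_* .
\]
The integrand exceeds one on a set of measure at most $2\Gamma_*/m$, and the map $t\mapsto s=e^t$ does not increase this measure. For every other $s\in[\frac12,1]$, Eq~\eqref{eq:split} gives
\[
\Phi_s(k)\le2m\,g(se^{-\tau})\le2em\,(1+g(s))\le2em\,(1+2F_s(k)).
\]
The last step uses concavity of $F_s$. Since $4e<11$, the claim follows. \qed

\section{Information content of classification}\label{app:cls}

\subsection{Lower bound}

The first lemma says that curvature of a log-concave likelihood forces distinguishability at unit distance.

\begin{lemma}\label{lem:window}
Let $f_\omega=e^{-g_\omega}$, with each $g_\omega$ convex and $C^2$ on $\mathbb R$, and suppose that $\int f_\omega(x)\rho(d\omega)=1$ for all $x$. Put $d(x)=1-\int\sqrt{f_\omega(x-\frac12)f_\omega(x+\frac12)}\,\rho(d\omega)$. Then
\[
\int_0^1\!\!\int f_\omega(x)\min(g_\omega''(x),1)\,\rho(d\omega)\,dx\ \le\ 71\int_{-1/2}^{3/2}d(x)\,dx .
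\]
\end{lemma}

\begin{proof}
Fix $\omega$ and drop it from the notation. Let $K(t)=\frac12\max(0,\frac12-|t|)$, which has mass $1/16$ on each half line. Define
\[
\kappa(x)=\tfrac12\big[g(x-\tfrac12)+g(x+\tfrac12)\big]-g(x)=(K*g'')(x).
\]
Put $q=\min(g'',1)$ and $\bar\kappa=\min(\kappa,1)$, so that $K*q\le\bar\kappa$.

If $\kappa(x)>1$, then $f(x)q(x)\le f(x)\bar\kappa(x)$. If $\kappa(x)\le1$, then $g\le g(x)+1$ at one of the points $x\pm\frac12$, and by convexity on the whole segment from $x$ to that point. In this case $f(x)\le16e\,(K*f)(x)$. Since $K$ is even,
\[
\int_0^1fq\ \le\ \int_0^1f\bar\kappa+16e\int_{-1/2}^{3/2}f\,(K*q)\ \le\ (1+16e)\int_{-1/2}^{3/2}f\bar\kappa .
\]
The normalization of $f_\omega(x)$ gives
\[
d(x)=\int f_\omega(x)\big(1-e^{-\kappa_\omega(x)}\big)\rho(d\omega)\ge(1-e^{-1})\int f_\omega(x)\bar\kappa_\omega(x)\,\rho(d\omega).
\]
Integrate the previous display over $\omega$ and use $(1+16e)/(1-e^{-1})<71$.
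\end{proof}

It suffices to bound $R+k\Delta$ for every algorithm when $m=1$. For general $m$, reveal $Y_{A_j^c}$ by Lemma~\ref{lem:ens}(b), apply the case $m=1$ to the labels in $A_j$, and average over $j$.

\itparagraph{Step 1: single sites}%
Let $\Omega=(\Theta^1,\dots,\Theta^k)$ be replicas from the posterior given $(Y,V)$. Lemma~\ref{lem:ens}(b) with $G=V$, followed by part (a), gives $R+k\Delta\ge I(\Omega;Y\,|\,\Theta,V)$. Given $\Theta$, all coordinates of $Y$ and $V$ are independent. Hence
\begin{equation}\label{eq:sites}
R+k\Delta\ \ge\ I(\Omega,V;Y\mid\Theta)\ \ge\ \sum_iI(\Omega,V_i;Y_i\mid\Theta)\ =\ \sum_iI(\Omega;Y_i\mid\Theta,V_i).
\end{equation}

\itparagraph{Step 2: convexity}%
Let $U=Y+V$ and $c(\theta)=\|\theta\|^2/2+\sum_i\ln(1+e^{\theta_i})$. The posterior given $(Y,V)$ is
\[
e^{U\cdot\theta-c(\theta)-M(U)}\pi(d\theta),\qquad M(u)=\ln\int e^{u\cdot\theta-c(\theta)}\pi(d\theta),
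\]
and $\Lambda^+=\nabla^2M(U)$. Define the leverage scores
\[
\ell_i(u)=1-\big[(I_N+k\nabla^2M(u))^{-1}\big]_{ii}\in[0,1).
\]
Fix $i$, and condition on $\Theta=\theta$ until the last step. Each $U_j$ has a density $e^{-\alpha_j}$ with $\alpha_j''(u)=1-\Var(Y_j\,|\,U_j=u)\ge3/4$. Given $(Y_i,V_i)$ with sum $x$, the replicas have the following density with respect to $\rho=\pi^{\otimes k}$, at the point $\omega=(\theta^1,\dots,\theta^k)$:
\[
f_\omega(x)=\int e^{-\mathcal V(x,z)}\,dz,\qquad
\mathcal V(u)=\sum_{j\ne i}\alpha_j(u_j)+kM(u)-\sum_{r=1}^k\big(u\cdot\theta^r-c(\theta^r)\big).
\]
Here $u=(x,z)$, with $x=u_i$ and $z=u_{-i}$. With $e_i$ the $i$th coordinate vector,
\begin{equation}\label{eq:hess}
\nabla^2\mathcal V\succeq\tfrac34\big(I_N+k\nabla^2M-e_ie_i\tran\big).
\end{equation}

\itparagraph{Step 3: curvature of the marginal}%
Let $g_\omega=-\ln f_\omega$, and let $\langle\cdot\rangle$ average over $z$ with density proportional to $e^{-\mathcal V(x,z)}$. This is the law of $U_{-i}$ given $U_i=x$ and $\Omega=\omega$. The derivatives $\mathcal V_x$ and $\mathcal V_{xx}$ are bounded because the logits are, so we may differentiate under the integral:
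\[
g_\omega''=\langle\mathcal V_{xx}\rangle-\big(\langle\mathcal V_x^2\rangle-\langle\mathcal V_x\rangle^2\big).
\]
The Brascamp--Lieb inequality~\cite[Theorem~4.1]{bl} states that, under a density proportional to $e^{-\mathcal W}$ with $\nabla^2\mathcal W\succ0$, a $C^1$ function $\zeta$ of finite variance obeys $\Var\zeta\le\EE[\nabla\zeta\tran(\nabla^2\mathcal W)^{-1}\nabla\zeta]$. Applying it in $z$ to $\zeta=\mathcal V_x$ gives
\[
g_\omega''\ge\langle\mathcal V_{xx}-\mathcal V_{xz}\mathcal V_{zz}^{-1}\mathcal V_{zx}\rangle .
\]
This Schur complement is the minimum of $a\tran\nabla^2\mathcal V\,a$ over vectors with $a_i=1$. By Eq~\eqref{eq:hess} it is at least $\frac34\big(\frac1{1-\ell_i}-1\big)\ge\frac34\ell_i$. So $g_\omega$ is convex and $\min(g_\omega'',1)\ge\frac34\langle\ell_i\rangle$.

Averaging over $\omega$ with weight $f_\omega(x)$ removes the conditioning on the replicas, after which $U_{-i}$ is independent of $U_i$. Lemma~\ref{lem:window} therefore yields
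\begin{equation}\label{eq:dlower}
\int_{-1/2}^{3/2}d(x)\,dx\ \ge\ \frac3{284}\int_0^1\EE\big[\ell_i(x,U_{-i})\mid\theta\big]\,dx .
\end{equation}

\itparagraph{Step 4: removing the window}%
Changing $u_i$ by $t$ multiplies the posterior density by at most $C=e^{2B|t|}$. A variance is a minimum of mean squares, so $\nabla^2M(u+te_i)\preceq C\,\nabla^2M(u)$. The map $A\mapsto I-(I+A)^{-1}$ is monotone on positive semidefinite matrices, and multiplying $A$ by $C\ge1$ increases its value by at most the factor $C$. Thus $\ell_i(u+te_i)\le e^{2B|t|}\ell_i(u)$.

For $x\in[0,1]$ we have $|U_i-x|\le B+1+|\xi_i|$. Independence of $\xi_i$ and $U_{-i}$ gives
\begin{equation}\label{eq:stable}
\EE[\ell_i(U)\mid\theta]\le2e^{4B^2+2B}\,\EE[\ell_i(x,U_{-i})\mid\theta].
\end{equation}

\itparagraph{Step 5: information about the label}%
Given $V_i=v$ and $Y_i=y$, the replicas have law $P_y=f_\omega(v+y)\rho(d\omega)$. Each label value has probability at least $1/(1+e^B)$. Relative entropy dominates the squared Hellinger distance $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For any $Q$,
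\[
\mathsf H^2(P_0,Q)+\mathsf H^2(P_1,Q)\ge\tfrac12\mathsf H^2(P_0,P_1)=d(v+\tfrac12).
\]
Take $Q$ to be the law of the replicas given $V_i=v$. The density of $V_i$ on $[-1,1]$ is at least $\phi(B+1)$, where $\phi$ is the standard normal density. Hence
\[
I(\Omega;Y_i\mid\Theta=\theta,V_i)\ \ge\ \frac{\phi(B+1)}{1+e^B}\int_{-1/2}^{3/2}d(x)\,dx .
\]
Combine this with Eqs~\eqref{eq:dlower} and \eqref{eq:stable}, average over $\theta$, and substitute into Eq~\eqref{eq:sites}. Since
\[
\sum_i\ell_i(U)=\sum_i\frac{k\lambda_i^+}{1+k\lambda_i^+}\ge\frac12\sum_i\min(k\lambda_i^+,1),
\]
the lower bound in Theorem~\ref{thm:cls} follows. \qed

\itparagraph{Proof of Corollary~\ref{cor:dens}}%
The pairs together with $Y$ consist of $S$ and independent randomness. Treating them as the data changes neither $R$ nor $\Delta$ of an algorithm for $S$. Reveal the pairs by Lemma~\ref{lem:ens}(b). Given the pairs and $W$, the $Y_i$ are independent with the stated logits, and $|\Theta_i|\le2\ln L$. The bound just proved applies to this conditional problem. \qed

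\subsection{Upper bound}

Consider first a classification problem whose \emph{prior} has mean $\bar\theta$ and covariance with eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$. Let $\mathcal A=\{j:k\lambda_j\ge1\}$, and let $T$ list the integers
\[
t_j=\big\lfloor k\sqrt{\lambda_j}\;v_j\cdot Y\big\rfloor,\qquad j\in\mathcal A .
\]
Given $\Theta$, the standard deviation of $t_j$ is at most $\frac12k\sqrt{\lambda_j}+\frac12\le k\sqrt{\lambda_j}$. An integer variable of variance $a$ has entropy at most $\frac12\ln(2\pi e(a+\frac1{12}))$, as one sees by adding uniform noise on $[0,1]$. Therefore
\[
R(T)\le\tfrac12\sum_{j\in\mathcal A}\ln(19k^2\lambda_j).
\]

Let $P_\eta$ be the law of independent labels with logits $\eta\in\mathbb R^N$. Take $\eta=\bar\theta+\Pi(\Theta-\bar\theta)$, where $\Pi$ projects onto the span of $\{v_j:j\in\mathcal A\}$. Then
\[
\Delta(T)\le\EE\ln\frac{P_\Theta(Y\mid T)}{P_{\bar\theta}(Y\mid T)}
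=\EE\ln\frac{P_\Theta(Y\mid T)}{P_\eta(Y\mid T)}+\EE\ln\frac{P_\eta(Y\mid T)}{P_{\bar\theta}(Y\mid T)} .
\]
By the chain rule the first term is at most $\EE D(P_\Theta\|P_\eta)$. The second derivative of $\ln(1+e^x)$ is at most $1/4$, so this is at most $\frac18\EE\|\Theta-\eta\|^2=\frac18\sum_{j\notin\mathcal A}\lambda_j$. The logarithm in the second term is at most the oscillation of $(\eta-\bar\theta)\cdot y$ over label vectors $y$ with the same value of $T$. That term is therefore at most
\[
\sum_{j\in\mathcal A}\frac{\EE|v_j\cdot(\Theta-\bar\theta)|}{k\sqrt{\lambda_j}}\le\frac{|\mathcal A|}k .
\]
Lemma~\ref{lem:ens}(a) and $1+\frac12\ln19<\frac52$ now give
\[
J_k\le R(T)+k\Delta(T)\le4\sum_j\min(k\lambda_j,1)\ln(e+k+\lambda_j).
\]
Apply this bound to each fold, with the posterior given the other folds as the prior. Summing by Lemma~\ref{lem:ens}(c) and using $\Phi(k)\le2J_k$ proves the upper bound in Theorem~\ref{thm:cls}. \qed

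\section{Redundancy law and examples}\label{app:red}

\itparagraph{Proof of Theorem~\ref{thm:red}}%
For probability densities $q,p,p'$, Jensen's inequality gives
\[
\tfrac12D(q\|p)+\tfrac12D(q\|p')\ge-\ln\int\sqrt{pp'} .
\]
By definition $J_1=\EE D(P_{S|W_0,W_1}\|P_{S|W_0})$, and by exchangeability we may replace the second argument by $P_{S|W_1}$. Averaging the two expressions,
\begin{equation}\label{eq:bhat}
J_1\ge\sum_i\EE b_i(W_0,W_1),\qquad b_i(w,w')=-\ln\int\sqrt{p_i(\cdot\mid w)\,p_i(\cdot\mid w')} .
\end{equation}
For regression the right side equals $\frac18\EE\|\Theta^0-\Theta^1\|^2=\df/4$. Eq~\eqref{eq:jensen} and $\ln\det(I+A)\le\tr A$ give $J_1\le\df/2$.

For general likelihoods, Lemma~\ref{lem:ens}(c) and the last claim of Lemma~\ref{lem:ens}(a) give $J_1\le I_{\rm u}$. For the lower bound, fix $i$, write $p_w=p_i(\cdot\,|\,w)$, and let $\pi'$ be the posterior given $S_{-i}$. Eq~\eqref{eq:lr} implies
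\[
D(p_w\|p_{w'})\le\int\frac{(p_w-p_{w'})^2}{p_{w'}}\le4L\int\big(\sqrt{p_w}-\sqrt{p_{w'}}\big)^2\le8L\,b_i(w,w').
\]
By convexity of relative entropy, $I(W;S_i\,|\,S_{-i})\le8L\,\EE\iint b_i\,d\pi'd\pi'$. Let $\bar p=\int p_w\,\pi'(dw)$. Given $S_{-i}$, the pair $(W_0,W_1)$ has density $\int p_wp_{w'}/\bar p\ge1/L$ with respect to $\pi'\otimes\pi'$. Thus $I(W;S_i\,|\,S_{-i})\le8L^2\EE b_i(W_0,W_1)$, and Eq~\eqref{eq:bhat} gives $I_{\rm u}\le8L^2J_1$. All bounds on $\Phi(1)$ follow from $J_1\le\Phi(1)\le2J_1$. \qed

\itparagraph{Proof of Corollary~\ref{cor:slow}}%
The required algorithms exist if and only if $\Phi(1)=o(I_N)$. By Theorem~\ref{thm:red} this is equivalent to $N(I_N-I_{N-1})=o(I_N)$. Posterior sampling has $R=\Delta=J_1\le\Phi(1)$, so it then suffices. The sequence $I_N$ is nondecreasing and concave, whence
\[
I_{2N}-I_N\le N(I_N-I_{N-1})\le2\big(I_N-I_{\lfloor N/2\rfloor}\big).
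\]
The first inequality shows that $I_{2N}/I_N\to1$ is necessary. The second shows that it is sufficient, because $N\le4\lfloor N/2\rfloor$ for $N\ge2$. \qed

\itparagraph{Two-point prior}%
For $\Theta=\pm a$ we have $\Lambda=a^2/\cosh^2(aY)$, and $Y$ has density $e^{-a^2/2}\phi(y)\cosh(ay)$. Substituting $u=ay$,
\[
\EE\Lambda=a\,e^{-a^2/2}\!\int\frac{\phi(u/a)}{\cosh u}\,du,\qquad
\EE\Lambda^{3/4}=\sqrt a\,e^{-a^2/2}\!\int\frac{\phi(u/a)}{\sqrt{\cosh u}}\,du .
\]
Both integrals have finite positive limits as $a\to\infty$. Since $\ln(1+x)\le\frac43x^{3/4}$ and $\Phi(1)\ge\EE\Lambda/4$, we obtain $F(1)/\Phi(1)=O(a^{-1/2})$.

\itparagraph{Binary weights}%
For any estimator $\hat W$, the quantity $\EE\|X\tran(W-\hat W)\|^2$ lies between $N\psi_-$ and $N\psi_+$ times $\EE\|W-\hat W\|^2$. Its minimum over estimators is $\sigma^2\df$.

For the upper bound in Eq~\eqref{eq:binary}, round the least squares estimate to the nearest point of $\{\pm\omega/\sqrt P\}^P$. Each coordinate has Gaussian error of variance at most $\sigma^2/(N\psi_-)$, so it is rounded wrongly with probability at most $e^{-\psi_-/(2\lambda^*)}$. Each mistake adds $4\omega^2/P$ to $\|W-\hat W\|^2$.

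For the lower bound, reveal all coordinates but one. What remains is a random sign observed at signal-to-noise ratio at most $\psi_+/\lambda^*$. Summing over coordinates, every estimator has $\EE\|W-\hat W\|^2\ge\omega^2\,\mathrm{mmse}(\psi_+/\lambda^*)$. Since $N\omega^2/\sigma^2=P/\lambda^*$, both bounds follow.

\end{document}
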